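# The price of wavelet model selection for a fixed function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antoniadis, Gijbels and Grégoire (1997) proved that minimum description length selection among a fixed number $K$ of wavelet coefficients has relative risk tending to one when the true model is a candidate. We determine how far this extends to a fixed function with infinitely many non-zero coefficients. We work in the Gaussian sequence model, with $K\le N/2$ and $\log K$ regularly varying of positive index in $\log N$, where $N$ is the sample size. If $\log K/\sqrt{\log N}\to\kappa$, the best bound on the lower limit of the relative risk that an estimator can guarantee for every function is exactly $1+\kappa^2/4$. If $\log K\sim\log N$, the factor that can persist at all large sample sizes is asymptotically $(2/e)\log N/\log\log N$, which is of smaller order than the minimax factor $2\log N$. The lower bounds hold for all estimators and are attained by an explicit selector that does not use the noise variance. The exact factor for the minimum description length selector is also obtained.

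## 1 Introduction

### 1.1 Outline

A selection rule is commonly judged by dividing its risk by that of the best candidate model. Antoniadis, Gijbels and Grégoire (1997, Corollary 1) showed that this relative risk tends to one for the approximate minimum description length (AMDL) rule of Saito (1994). Their discussion lists three restrictions: the true model is fixed, it is finite-dimensional, and it is one of the candidates. We keep the first, remove the other two, and ask what any estimator can then achieve.

Two lines of work bear on this question. Shibata (1981, 1983) and Li (1987) obtained asymptotic efficiency for infinite-dimensional truths, under summability conditions suited to small families such as nested models. For all subsets of $K$ coefficients, Donoho and Johnstone (1994) and Foster and George (1994) identified $2\log K$ as the minimax factor. Peng (2025) found the same factor for all-subset model averaging, and Baraud, Giraud and Huet (2009) proved an oracle inequality with a factor of order $\log N$ for AMDL itself.

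In these minimax results the least favourable function changes with the sample size. Fixed functions can behave differently, as Brown, Low and Zhao (1997) showed. We prove that no fixed function can keep the factor $2\log K$ in force for all large $N$, and we compute the factor that can be kept in force. To our knowledge, neither this factor nor its transition at $\log K\asymp\sqrt{\log N}$ has been identified before.

Section 2 describes the selection rules and Section 3 states the bounds. Three applications follow in Section 4, and Section 5 is a discussion. The proofs are collected in the Appendix.

### 1.2 Sequence model and relative risk

Let $\boldsymbol\alpha=(\alpha_i)_{i\ge1}\in\ell^2$, $\boldsymbol\alpha\ne0$, be the coefficients of a function in an orthonormal wavelet basis, listed from coarse to fine scales. Following model (1.7) of Antoniadis et al. (1997), we observe
$$d_i=\alpha_i+\sigma N^{-1/2}z_i,\qquad i=1,\dots,N,\tag{1.1}$$
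with $z_i$ i.i.d. $\mathcal N(0,1)$. Neither $\boldsymbol\alpha$ nor $\sigma>0$ depends on $N$.

A candidate model is a subset $\underline j$ of $\{1,\dots,K\}$, where $K=K_N$. It estimates $\alpha_i$ by $d_i$ for $i\in\underline j$ and by zero otherwise. For an arbitrary estimator $\widehat{\boldsymbol\alpha}$, put
$$R_N=E\sum_{i\ge1}(\widehat\alpha_i-\alpha_i)^2,\qquad R_N^*=\min_{\underline j}\Big(\frac{|\underline j|\sigma^2}{N}+\sum_{i\notin\underline j}\alpha_i^2\Big),\qquad \rho_N=\frac{R_N}{R_N^*}.$$
Both risks include the coefficients beyond $K$. The following condition is assumed throughout.

**Condition 1:** $K_N$ is non-decreasing, tends to infinity, and satisfies $2\le K_N\le N/2$ for $N\ge4$.

The exact constants require some regularity.

**Condition 2:** $\log K_N\sim G(\log N)$, where $G$ is regularly varying with index $a\in(0,1]$.

Examples are $K_N\approx N^\gamma$ and $K_N\approx\exp\{\kappa(\log N)^a\}$. All logarithms are natural.

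## 2 Selection criteria

The AMDL-selector minimizes
$$N^{3|\underline j|/N}Q(\underline j),\qquad Q(\underline j)=\sum_{i\le N,\ i\notin\underline j}d_i^2,\tag{2.1}$$
over the candidates. This is Saito's criterion in exponentiated form.

Our bounds are attained by the following *two-stage selector*. Let $\widehat\sigma^2$ be the average of $Nd_i^2$ over $N/2<i\le N$. First count the clearly significant coefficients:
$$S=\max\big(1,\ \#\{i\le K: Nd_i^2>4\widehat\sigma^2\log K\}\big).$$
Then retain the indices $i\le K$ for which
$$Nd_i^2>\widehat\sigma^2\big\{2\log(K/S)+(\log K)^{3/4}\big\}.\tag{2.2}$$
The term $2\log(K/S)$ reflects the cost of coding a position. It is familiar from Birgé and Massart (2001) and Abramovich et al. (2006).

## 3 Sharp bounds for the relative risk

We begin with a result that needs only Condition 1. It shows that the usual factor is too pessimistic for most sample sizes, in the sense of logarithmic density.

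**Theorem 1.** *For every $\boldsymbol\alpha$, the two-stage selector satisfies*
$$\frac1{\log N}\sum_{L=4}^N\frac{(\rho_L-1)_+}{L}\le(2+o(1))\min\Big\{\frac{(\log K_N)^2}{\log N},\ \frac{\log K_N}{\log\log K_N}\Big\}+o(1),$$
*and $\limsup\rho_N/(2\log K_N)\le1$. If $\boldsymbol\alpha$ has finite support, that support is selected with probability tending to one, and $\rho_N\to1$.*

Under Condition 2, write
$$g=\log K_N,\qquad \nu=\frac{a\,g}{\log N},\qquad\theta=\nu\log g,$$
and define
$$\Delta_N=2g\nu\max_{0\le b\le1}b(1-b)e^{-b\theta},\qquad \Delta_N'=3\nu(\log N)\max_{0\le b\le1}b\,e^{-b\theta}.\tag{3.1}$$
The main lower bound provides one function that is difficult at every large sample size.

**Theorem 2.** *Assume Conditions 1 and 2, and take any sequence of estimators, possibly depending on $\sigma$. For every $\epsilon>0$ there is an $\boldsymbol\alpha$, belonging to $\ell^r$ for all $r>0$, such that*
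$$\rho_N\ge(1-\epsilon)(1+\Delta_N)\quad\text{for all sufficiently large }N.$$
*There is also an $\boldsymbol\alpha$ with $\limsup\rho_N/(2\log K_N)\ge1$.*

The last assertion is a fixed-function version of the Donoho–Johnstone bound. It explains why lower limits and averages are used here: under Condition 2, no estimator has a bounded relative risk at every function. The first assertion is sharp.

**Theorem 3.** *Under Conditions 1 and 2, the two-stage selector satisfies, for every $\boldsymbol\alpha$,*
$$\liminf_{N\to\infty}\frac{\rho_N}{1+\Delta_N}\le1.$$

The same method gives the exact answer for AMDL.

**Theorem 4.** *Under Conditions 1 and 2, $\Delta'_N\to\infty$, and the AMDL-selector satisfies*
$$\sup_{\boldsymbol\alpha}\ \liminf_{N\to\infty}\frac{\rho_N}{\Delta_N'}=1.$$

In wavelet applications $N$ is often a power of two. This changes the constants.

**Theorem 5.** *If $N$ runs only through powers of two, Theorems 2, 3 and 4 hold with $\Delta_N$ and $\Delta'_N$ multiplied by $2\log2$.*

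## 4 Applications

Below, infima are over all sequences of estimators, and $N$ runs through all integers. Each infimum is attained by the two-stage selector.

### 4.1 The critical number of candidate coefficients

If $\theta\to0$, then $\Delta_N\sim a(\log K)^2/(2\log N)$ and $\Delta_N'\sim3a\log K$. Together with the bounds (6.5) on $\Delta_N$, Theorems 2 and 3 give the following result.

**Corollary 1.** *Assume Conditions 1 and 2, and let $\log K_N/\sqrt{\log N}\to\kappa\in[0,\infty]$. Then*
$$\inf\ \sup_{\boldsymbol\alpha}\ \liminf_{N\to\infty}\rho_N=1+\kappa^2/4.$$

When $\kappa=0$, Theorem 1 says more. For every $\boldsymbol\alpha$ and $\epsilon>0$, the two-stage selector has $\rho_N\le1+\epsilon$ outside a set of sample sizes of logarithmic density zero. When $\kappa>0$, every estimator has a function at which it is not efficient along any subsequence.

### 4.2 Polynomially many candidate coefficients

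If $\theta\to\infty$, both maxima in (3.1) are asymptotic to $1/(e\theta)$.

**Corollary 2.** *Assume Condition 1 and $\log K_N\sim\gamma\log N$, with $0<\gamma\le1$. Then*
$$\inf\ \sup_{\boldsymbol\alpha}\ \liminf_{N\to\infty}\frac{\log\log N}{\log N}\,\rho_N=\frac{2\gamma}{e}.$$
*For the AMDL-selector the supremum equals $3/e$.*

Thus AMDL has the optimal order in this range, and misses the optimal constant by the factor $3/(2\gamma)$.

### 4.3 Smooth functions

For $s>0$, let $\mathcal H_s$ consist of the non-zero sequences with $\alpha_i=O(i^{-s-1/2})$. For sufficiently regular wavelets this is Hölder–Zygmund smoothness $s$.

**Corollary 3.** *Relative to the ideal risk over all subsets of coefficients,*
$$\inf\ \sup_{\boldsymbol\alpha\in\mathcal H_s}\ \liminf_{N\to\infty}\frac{\log\log N}{\log N}\cdot\frac{R_N}{\sum_i\min(\alpha_i^2,\sigma^2/N)}=\frac{2}{e(2s+1)}.$$

## 5 Discussion

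The results have a simple informal explanation. A coefficient is costly while $N\alpha_i^2/\sigma^2$ lies just below the squared threshold. As $N$ grows it crosses the threshold, and from then on it only adds to the ideal risk. To remain difficult, a function must supply new coefficients at a rate proportional to the number it already has. It has only $K$ positions to use over a time span $\log N$, which produces the order $(\log K)^2/\log N$. Each new coefficient also enters the ideal risk a time $\log\log K$ before it becomes costly, which produces the order $\log K/\log\log K$.

Antoniadis et al. (1997) motivate finite models through the Besov spaces of nonlinear approximation, which for quadratic loss correspond to coefficient spaces $\ell^r$. The sequences in Theorem 2 belong to all of them. Approximation by finite models faster than every polynomial rate therefore does not preserve efficiency.

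Our statements concern model (1.1), so they do not cover non-Gaussian noise or the discretization error of sampled regression. The upper bounds hold at each function and are not uniform. For $K_N$ growing too slowly or irregularly for Condition 2, we claim only Theorem 1.

## 6 Appendix: Proofs.

Several devices are borrowed. Priors with one spike in each of many independent blocks are standard in sparse estimation; see Mukherjee and Johnstone (2015). Randomizing a single parameter to serve many sample sizes follows the approach of Antos and Lugosi (1998). The argument giving $1/e$ adapts one from the oscillation theory of delay equations; see Győri and Ladas (1991).

We take $\sigma=1$ and write $\mu_i=\sqrt N\alpha_i$, $x_i=\mu_i+z_i$ and $g=g_N=\log K_N$. Define
$$A_N=NR_N^*=\sum_{i\le K}\min(\mu_i^2,1)+\sum_{i>K}\mu_i^2,\qquad B_N(\tau)=\sum_{i\le K}\mu_i^2\,I\{1\le\mu_i^2\le\tau\},$$
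$$C_N=\#\{i\le K:\mu_i^2\ge1\},\qquad D_N=\max\big(1,\#\{i\le K:\mu_i^2\ge25g\}\big),$$
and $F(t)=\sum_{i\ge1}\min(t\alpha_i^2,1)$. Both $C_N$ and $F$ are non-decreasing, $A_N\ge\max(C_N,F(N))$, and $A_N\ge1$ for large $N$.

**Lemma 1.** *Fix $\boldsymbol\alpha$ and $\epsilon\in(0,1)$. Put $\tau_N=2\log(K/D_N)+\epsilon g$ for the two-stage selector, and $\tau_N=(3+\epsilon)\log N$ for AMDL. Then*
$$\rho_N\le1+o(1)+B_N(\tau_N)/A_N.\tag{6.1}$$
*For AMDL we also have*
$$NR_N\ge(1-o(1))\sum_{i\ge1}\mu_i^2\,I\{\mu_i^2\le(3-\epsilon)\log N\}.\tag{6.2}$$

*Proof.* For either rule, $N$ times the loss is at most $\sum_{i\le N}z_i^2+N\|\boldsymbol\alpha\|^2$. If an event $\mathcal E$ has probability $1-O(e^{-c\sqrt N})$, the Cauchy–Schwarz inequality therefore gives
$$NR_N\le A_N+o(1)+\sum_{i\le K,\ \mu_i^2<1}E(z_i^2;\mathcal E,\ i\text{ kept})+\sum_{i\le K,\ \mu_i^2\ge1}\mu_i^2\operatorname{pr}(\mathcal E,\ i\text{ dropped}).\tag{6.3}$$
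It suffices to show that the first sum is $o(A_N)$, and that the terms of the second sum with $\mu_i^2>\tau_N$ tend to zero uniformly. We use $\operatorname{pr}(|z|\ge t)\le e^{-t^2/2}$ and
$$E(z^2;|z|\ge t-1)=O(te^{t-t^2/2}),\qquad t\ge1.\tag{6.4}$$

*The two-stage selector.* Take $\mathcal E=\{1-N^{-1/4}\le\widehat\sigma^2\le1+\epsilon/5\}$. It has the required probability by chi-squared tail bounds. For the lower limit, a non-central chi-squared variable is stochastically larger than a central one. For the upper limit, use the triangle inequality and $\sum_{i>N/2}\alpha_i^2\to0$.

Let $S_i=1+\#\{k\le K:k\ne i,\ x_k^2>3g\}$. This variable is independent of $z_i$, and $S\le S_i\le K$ on $\mathcal E$. Moreover
$$ES_i\le1+C_N+K\operatorname{pr}(|z|>\sqrt{3g}-1)=O(A_N).$$
On $\mathcal E$, a kept index satisfies $x_i^2>t_i^2:=2\log(K/S_i)+g^{3/4}-1$, and $1\le t_i\le\sqrt{3g}$. Conditionally on $S_i$, (6.4) bounds the $i$th term of the first sum by $o(1)S_i/K$, uniformly. That sum is thus $o(A_N)$.

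On $\mathcal E$, a dropped index has $x_i^2\le9g$. If $\mu_i^2\ge25g$, this requires $|z_i|\ge2|\mu_i|/5$, so these terms vanish uniformly.

Each index with $\mu_i^2\ge25g$ is missed by the count $S$, while $\mathcal E$ holds, with probability at most $e^{-2g}$. Markov's inequality gives $\operatorname{pr}(\mathcal E,S<D_N/2)\le2e^{-2g}$. On $\mathcal E\cap\{S\ge D_N/2\}$, the threshold in (2.2) is at most $\tau_N-\epsilon g/2$. Dropping an index with $\tau_N<\mu_i^2<25g$ then requires $|z_i|\ge\epsilon\sqrt g/20$. Its term is at most $25g(2e^{-2g}+e^{-\epsilon^2g/800})\to0$.

*The AMDL-selector.* Let $\widehat{\underline j}$ be the selected model and $\widehat Q=Q(\widehat{\underline j})$. Fix $\eta<1/20$, and choose $k$ with $\sum_{i>k}\alpha_i^2\le\eta^2$. For $\delta$ small enough, the following hold on an event $\mathcal E$ of probability $1-O(e^{-cN})$:

- $N^{-1}\sum_{i\le N}z_i^2$ lies between $(1-\eta)^2$ and $(1+\eta)^2$;
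- $\sum_{N/2<i\le N}z_i^2\ge N/3$;
- every sum of at most $\delta N$ of the $z_i^2$ is at most $\eta^2N$.

For the last property, bound such a sum by $\delta Nt+\sum_i z_i^2I\{z_i^2>t\}$ with $t$ large, and apply Chernoff's bound.

On $\mathcal E$ we have $\widehat Q\ge(3^{-1/2}-\eta)^2\ge1/4$ and $Q(\emptyset)=O(1)$. Comparison with the empty model gives $|\widehat{\underline j}|=O(N/\log N)$. Restricting to the indices outside $\widehat{\underline j}\cup\{1,\dots,k\}$ then gives $\widehat Q\ge(1-3\eta)^2$. Comparison with $\{1,\dots,k\}$ gives $\widehat Q\le N^{3k/N}(1+2\eta)^2$.

Removing or adding one index cannot decrease (2.1). For small $\eta$ and $i\le K$, it follows that on $\mathcal E$
$$i\text{ kept}\ \Rightarrow\ x_i^2\ge N\widehat Q(N^{3/N}-1)\ge(3-\epsilon/2)\log N,$$
$$i\text{ dropped}\ \Rightarrow\ x_i^2\le N\widehat Q(1-N^{-3/N})\le(3+\epsilon/2)\log N.$$
By (6.4), the first implication makes the first sum in (6.3) tend to zero. It also shows that an index with $\mu_i^2\le(3-\epsilon)\log N$ is kept with uniformly vanishing probability, which proves (6.2). By the second implication, dropping an index with $\mu_i^2>\tau_N$ requires $|z_i|\ge c_\epsilon|\mu_i|$ for some $c_\epsilon>0$. These terms vanish uniformly. □

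**Proof of Theorem 1.**

Let $\tau=(2+\epsilon)g_N$, so that $\tau_L\le\tau$ for $L\le N$. By (6.1), it suffices to bound $\Sigma=\sum_{L\le N}B_L(\tau)/(LA_L)$.

Order the indices by the first sample size $L$ at which they are counted in $C_L$. Whenever the $k$th index contributes to $B_L(\tau)$, we have $A_L\ge k$. Also $\sum_L\alpha_i^2I\{L\alpha_i^2\le\tau\}\le\tau$ for each $i$. Hence
$$\Sigma\le\tau\sum_{k\le K_N}1/k\le\tau(1+g_N).$$

Next, for $t\ge1$,
$$\sum_{t\le L<\tau t}\frac{B_L(\tau)}L\le\sum_{i:\alpha_i\neq0}\alpha_i^2\min(\tau t,\tau/\alpha_i^2)=\tau F(t),$$
and $A_L\ge F(t)$ in this range. Therefore $\Sigma\le\tau(1+\log N/\log\tau)$. Letting $\epsilon\to0$ in the two bounds proves the first assertion. The second follows from $B_N(\tau)\le\tau C_N$.

Suppose finally that $\boldsymbol\alpha$ has $k_0$ non-zero entries. With probability tending to one, all of them are kept and $S\le k_0$. The probability that $\mathcal E$ holds, $S\le k_0$ and a zero entry is kept is at most $k_0e^{(1-g^{3/4})/2}\to0$. This proves consistency, which implies $\liminf\rho_N\ge1$. Since $B_N(\tau_N)=0$ eventually, (6.1) gives $\rho_N\to1$. □

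**Notation for the remaining proofs.**

Assume Condition 2. For $b\in[0,1]$ we have $b(1+\theta)e^{-b\theta}\le(1+b\theta)e^{-b\theta}\le1$. Trying $b=1/(2+2\theta)$ and $b=1/(1+\theta)$ in (3.1), we obtain
$$\frac{g\nu}{4(1+\theta)}\le\Delta_N\le\frac{2g\nu}{1+\theta},\qquad \frac{\nu\log N}{1+\theta}\le\Delta'_N.\tag{6.5}$$
Since $\theta\le\log g$, it follows that $\Delta'_N\to\infty$.

Fix $q\in(1,2]$ and put
$$N_n=\lceil q^n\rceil,\qquad c_q=\frac{q\log q}{q-1}.$$
Then $c_q\ge1$, $c_2=2\log 2$, and $c_q\to1$ as $q\downarrow1$. A subscript $n$ or $m$ on a quantity defined above now means evaluation at $N_n$ or $N_m$.

The sequences $g_n$ and $\nu_n$ are regularly varying with indices $a$ and $a-1$. If $a<1$ then $\theta_n\to0$, and if $a=1$ then $\theta_n$ is slowly varying. Both maximizers in (3.1) satisfy $b\theta\le1$. Consequently $\Delta_N\sim\Delta_n$ and $\Delta'_N\sim\Delta'_n$ for $N_{n-1}<N\le N_n$.

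We use two standard facts (Bingham, Goldie and Teugels, 1987, Chapter 1). If $u_n$ is regularly varying with index $a-1>-1$, then $u_{n'}\sim u_n$ whenever $n'\sim n$, and $\sum_{m\le n}u_m\sim nu_n/a$. The first fact holds for any index.

**Proof of Theorem 3 and of the upper bounds in Theorems 4 and 5.**

*Step 1: a difference inequality.* Take either sequence $\tau_n$ of Lemma 1, and write $B_n=B_n(\tau_n)$. We have $\tau_n\ge\epsilon g_n$ and $\tau_{n+1}\le(1+o(1))\tau_n$. For the two-stage selector the latter holds because $N_n/g_n$, and hence $D_n$, is eventually non-decreasing.

Put $\Lambda=(1+\epsilon)q/(q-1)$ and $t_{im}=N_m\alpha_i^2/\tau_m$. There is an $n_0$ such that $t_{im}\le(1-1/\Lambda)t_{i,m+1}$ for all $i$ and all $m\ge n_0$. Summing a geometric series gives
$$\sum_{m=n_0}^nt_{im}I\{t_{im}\le1\}\le\Lambda\min(1,t_{in}).$$
Thus $W_n=\sum_{m=n_0}^nB_m/\tau_m$ satisfies
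$$W_n\le\Lambda C_n\le\Lambda K_n,\qquad W_n\le\Lambda F(N_n/\tau_n).\tag{6.6}$$
We may assume that $W_n>0$ eventually, since otherwise (6.1) already gives the result.

Let $h_n=\lfloor\log(\epsilon g_n/2)/\log q\rfloor$, a non-decreasing sequence of order $\log n$. Since $N_{n+h_n}/\tau_{n+h_n}\le N_n$, (6.6) gives $W_{n+h_n}\le\Lambda A_n$. Hence
$$\frac{B_n}{A_n}\le\Lambda\tau_nv_n,\qquad v_n=\frac{W_n-W_{n-1}}{W_{n+h_n}}.\tag{6.7}$$

Set $u_n=\nu_n(\log q)/(1+\theta_n)$, which is regularly varying with index $a-1$. Then
$$\sum_{m\le n}u_m\sim\frac{g_n}{1+\theta_n},\qquad h_nu_n\sim\frac{\theta_n}{1+\theta_n}.\tag{6.8}$$
Let $w_n=\log(W_n/W_{n-1})$ and $\beta=\liminf w_n/u_n\in[0,\infty]$.

*Step 2: the case $\beta<\infty$.* By (6.8), for any $n'\sim n$,
$$\log W_{n'}\ge(\beta-o(1))\,g_n/(1+\theta_n).\tag{6.9}$$
With (6.6) this gives $\beta/(1+\theta_n)\le1+o(1)$. Put $b_n=\min\{1,\beta/(1+\theta_n)\}$, so that $b_n(1+\theta_n)\to\beta$. Along a subsequence on which $w_n/u_n\to\beta$,
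$$v_n\le w_n\exp\Big(-\sum_{m=n+1}^{n+h_n}w_m\Big)\le(\log q)\,\nu_nb_ne^{-b_n\theta_n}+o(u_n).\tag{6.10}$$
For AMDL, (6.5), (6.7) and (6.10) give $B_n/A_n\le\{(1+\epsilon)^2+o(1)\}c_q\Delta'_n$ along this subsequence.

For the two-stage selector, take $n'=n-\lceil\log(50g_n)/\log q\rceil$. Then $N_n/N_{n'}\ge25g_n$, so $D_n\ge C_{n'}\ge W_{n'}/\Lambda$. By (6.9),
$$\tau_n\le\{2(1-b_n)+\epsilon+o(1)\}g_n.$$
The same three relations now give $B_n/A_n\le(1+\epsilon)(1+4\epsilon+o(1))c_q\Delta_n$ along the subsequence.

*Step 3: the case $\beta=\infty$.* Now (6.9) holds with any finite number in place of $\beta$. By (6.6) this forces $\theta_n\to\infty$, so $h_nu_n\to1$. With $k=\lfloor h_n/2\rfloor$,
$$\sum_{m=n+1}^{n+k}v_m\le\frac{W_{n+k}}{W_{n+h_n}}=\exp\Big(-\sum_{m=n+k+1}^{n+h_n}w_m\Big)\to0.$$
Some $m$ in each such range therefore has $v_m=o(1/h_n)=o(u_m)$. By (6.5) and (6.7), $B_m/A_m$ is then $o(\Delta_m)$ for the two-stage selector and $o(\Delta'_m)$ for AMDL.

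*Step 4: conclusion.* Apply (6.1) and let $\epsilon\to0$. This gives
$$\liminf_n\frac{\rho_n}{1+c_q\Delta_n}\le1\qquad\text{and}\qquad\liminf_n\frac{\rho_n}{c_q\Delta'_n}\le1$$
for the two rules respectively. The choice $q=2$ gives the upper bounds in Theorem 5. A lower limit over all integers is at most the lower limit along $N_n$, so letting $q\downarrow1$ gives those in Theorems 3 and 4. □

**A prior on fixed sequences.**

For $m\ge m_0$, take integers $M_m\ge0$ and $p_m\le N_m$ with $p_m\to\infty$. Put $\lambda_m=\sqrt{2\log p_m}$, and assume that $\lambda_m>4$ and $\sum M_m\lambda_m^2/N_m<\infty$.

Divide the coordinates into consecutive generations $m=m_0,m_0+1,\dots$, where generation $m$ consists of $M_m$ blocks of length $p_m$. Independently in each block of generation $m$, choose one position uniformly. Give it the value $U/\sqrt{N_m}$, with $U$ independent and uniform on
$$[\lambda_m-2\sqrt{\lambda_m},\ \lambda_m-\sqrt{\lambda_m}].$$
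All other entries are zero. Call this prior $\pi$. For $N_{n-1}<N\le N_n$, put
$$\Gamma_N=\sum_{m<n}M_m+\sum_{m=n}^{2n}M_m\lambda_m^2N/N_m.$$

**Lemma 2.** *For $\epsilon\in(0,1/5)$ there is a $c>0$ such that, for all large $N$ and every estimator,*
$$\pi\{\boldsymbol\alpha:NR_N<(1-5\epsilon)\Gamma_N\}\le(2/\epsilon)\exp(-c\Gamma_N/n).$$

*Proof.* Call a block old if $m<n$, and young if $n\le m\le2n$. Let $\mathcal F$ be generated by all $x_i$, $i\ge1$, by the positions in the old blocks, and by the amplitudes in the young blocks. Given $\mathcal F$, the estimator is known and the block vectors $\boldsymbol\mu_J$ are independent. For constants $T_J$ chosen below, define
$$\xi_J=\|\sqrt N\widehat{\boldsymbol\alpha}_J-\boldsymbol\mu_J\|^2\wedge T_J,\qquad \bar\xi_J=\inf_{\boldsymbol v}E\big(\|\boldsymbol v-\boldsymbol\mu_J\|^2\wedge T_J\mid\mathcal F\big).$$
The $\bar\xi_J$ are independent, and $E(\xi_J\mid\mathcal F)\ge\bar\xi_J$.

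For an old block take $T_J=T$, where $T\ge1$ and $E(z^2\wedge T)\ge1-\epsilon$. The non-zero mean $\mu$ is uniform on an interval $V$ of length $(\lambda_mN/N_m)^{1/2}$. This length tends to infinity uniformly over $m<n$. Given its observation $x$, the posterior density of $\mu$ is at least $\phi(\mu-x)$ on $V$, where $\phi$ is the standard normal density. By symmetry and unimodality of $\phi$,
$$\bar\xi_J\ge E(z^2\wedge T)-T\operatorname{pr}(x+z'\notin V\mid x),$$
with $z'$ an independent standard normal variable. Since $\operatorname{pr}(\mu+z+z'\notin V)\le E|z+z'|/|V|$, we get $E\bar\xi_J\ge1-2\epsilon$ for large $N$.

For a young block take $T_J=(1-\epsilon)(\lambda_m-2\sqrt{\lambda_m})^2N/N_m$. Here $\boldsymbol\mu_J=\mu\boldsymbol e_k$, with $\mu$ known and $k$ unknown. The inequality $\|\boldsymbol v-\mu\boldsymbol e_k\|^2<T_J$ implies
$$2\mu v_k>\|\boldsymbol v\|^2+\epsilon\mu^2\ge2\sqrt\epsilon\,\mu\|\boldsymbol v\|,$$
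which is possible for at most $1/\epsilon$ values of $k$. Thus $\bar\xi_J\ge T_J(1-P_J/\epsilon)$, where $P_J$ is the largest posterior probability of a position.

Now $EP_J$ is the probability that the largest observation in the block occurs at the true position. It tends to zero uniformly in $m\ge n$, because $\mu\le\lambda_m-\sqrt{\lambda_m}$ while the maximum of $p_m-1$ standard normals is $\lambda_m+o_P(1)$. Hence $E\bar\xi_J\ge(1-2\epsilon)\lambda_m^2N/N_m$ for large $N$.

Altogether, $\sum E\bar\xi_J\ge(1-2\epsilon)\Gamma_N$. Also $\max T_J=O(n)$ and $\sum T_J\le T\Gamma_N$, so $\sum T_J^2=O(n\Gamma_N)$. Apply Hoeffding's inequality to the $\bar\xi_J$, and then to the $\xi_J$ conditionally on $\mathcal F$. Under the joint law this gives
$$\operatorname{pr}\Big\{\sum\xi_J<(1-4\epsilon)\Gamma_N\Big\}\le2\exp(-c\Gamma_N/n).$$
At any $\boldsymbol\alpha$ with $NR_N<(1-5\epsilon)\Gamma_N$, the same event has conditional probability at least $\epsilon$, by Markov's inequality. The lemma follows. □

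**Proof of Theorem 2 and of its dyadic version.**

*Step 1: choice of the prior.* The maximizer in the definition of $\Delta_m$ is
$$b_m=\frac{2}{2+\theta_m+\sqrt{4+\theta_m^2}}.$$
It satisfies $b_m\le1/2$ and $b_m\theta_m\le1$. It is slowly varying: it tends to $1/2$ if $a<1$, and for $a=1$ we use $|d\log b/d\log\theta|\le1$. Put
$$\omega_m=b_m\nu_m\log q,\qquad y_m=\sum_{k=m_0}^m\omega_k,\qquad M_m=\lceil\omega_me^{y_m}\rceil.\tag{6.11}$$
Then $\omega_m\le\log q/\log g_m\to0$ and $y_m\sim b_mg_m$. In particular $e^{y_m}$ grows faster than every power of $m$, and
$$M_{m+1}\sim M_m,\qquad\sum_{k\le m}M_k\sim e^{y_m}.\tag{6.12}$$
Take
$$p_m=\big\lfloor K_{m-\lceil\sqrt m\rceil}/(m^2M_m)\big\rfloor,\qquad\text{so that}\qquad\lambda_m^2\sim2(1-b_m)g_m.$$
For large $m_0$ these choices are admissible, and the generations up to $m$ occupy at most $K_{m-\lceil\sqrt m\rceil}$ coordinates. Since $\log M_m=o(m)$, every sequence produced by the prior belongs to all the spaces $\ell^r$.

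*Step 2: the risk.* Let $N_{n-1}<N\le N_n$. The ratios of consecutive terms in the second sum of $\Gamma_N$ tend to $1/q$. Therefore
$$\Gamma_N\sim e^{y_n}\big\{1+(N/N_n)\,c_q\,e^{b_n\theta_n}\Delta_n\big\}.$$
There are at most $N_n$ sample sizes for each $n$, and $\Gamma_N\ge n^3$ eventually. The bounds of Lemma 2 are thus summable over all $N$. By the Borel–Cantelli lemma, applied for a sequence $\epsilon\downarrow0$, we have $NR_N\ge(1-o(1))\Gamma_N$ for $\pi$-almost every $\boldsymbol\alpha$.

*Step 3: the ideal risk.* Let $H=\lceil\log g_n/\log q\rceil$. For large $n$, the generations up to $n+H$ lie among the first $K_{n-1}\le K_N$ coordinates. Their non-zero positions therefore form a candidate model. Since $\lambda_{n+H}^2N/N_{n+H}=O(1)$,
$$A_N\le\sum_{m\le n+H}M_m+\sum_{m>n+H}M_m\lambda_m^2N/N_m=(1+o(1))e^{y_{n+H}}+O(M_{n+H}).$$
Now $M_{n+H}=o(e^{y_{n+H}})$ and $y_{n+H}-y_n\sim H\omega_n\sim b_n\theta_n\le1$. Hence
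$$A_N\le(1+o(1))e^{y_n+b_n\theta_n}.\tag{6.13}$$

*Step 4: conclusion.* Since $\Delta_n\ge g_n\nu_nb_n/e$, we have $1-e^{-b_n\theta_n}\le b_n\nu_n\log g_n=o(\Delta_n)$. Steps 2 and 3 therefore give, for $\pi$-almost every $\boldsymbol\alpha$,
$$\rho_N\ge(1-o(1))\{1+(N/N_n)c_q\Delta_N\}.$$
As $N/N_n\ge1/q-o(1)$, choosing $q$ close to one proves the first assertion of Theorem 2. Choosing $q=2$ and $N=N_n$ proves its dyadic version.

For the last assertion, take $q=2$ and $p_m=\lfloor K_m/m^3\rfloor$, so that $\lambda_m^2\sim2g_m$. Let $M_m=m$ if $m$ has the form $2^{2^k}$, and $M_m=0$ otherwise. At $N=N_m$ with $M_m>0$, we have $\Gamma_N\ge m\lambda_m^2$. Keeping the non-zero positions of the generations up to $m$ gives $A_N\le(1+o(1))m$. The bounds of Lemma 2 are summable along these sample sizes, so almost surely $\rho_N\ge(2-o(1))g_N$ along them. □

**Proof of the lower bounds for AMDL in Theorems 4 and 5.**

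Use (6.11) with $b_m=(1-\epsilon)\min(1,1/\theta_m)$. Then (6.12) still holds, and $y_m\le(1-\epsilon+o(1))g_m$. Let generation $m$ consist of $M_m$ consecutive entries, each with square $(3-2\epsilon)(\log N_m)/N_m$. This defines an $\boldsymbol\alpha\in\ell^2$.

For $N_{n-1}<N\le N_n$, all generations $m\ge n$ contribute to (6.2). Hence
$$NR_N\ge(1-o(1))(N/N_n)\,c_q(3-2\epsilon)(\log N)\,\nu_nb_ne^{y_n}.$$

Repeat Step 3 of the preceding proof with $H=\lceil\log\log N_n/\log q\rceil$. The generations up to $n+H$ occupy $(1+o(1))e^{y_{n+H}}\le K_N$ coordinates. We still have $H\omega_n=b_n\theta_n+o(1)$: both terms tend to zero if $a<1$, and $\log\log N_n\sim\log g_n$ if $a=1$. So (6.13) holds.

The maximizer in $\Delta'_n$ is $\min(1,1/\theta_n)$. It follows that
$$\rho_N\ge(1-o(1))(1-\epsilon)^2(N/N_n)\,c_q\Delta'_N.$$
Let $\epsilon\to0$, with $q\downarrow1$ for Theorem 4, and with $q=2$ and $N=N_n$ for Theorem 5. □

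**Proof of Corollary 3.**

Take $K_N=\lfloor N^{1/(2s+1)}\log N\rfloor$ for large $N$. For $\boldsymbol\alpha\in\mathcal H_s$, every index with $N\alpha_i^2\ge1$ is eventually at most $K_N$. Thus $R_N^*$ equals the unrestricted ideal risk, and Theorem 3 gives the upper bound.

In the prior used for the first assertion of Theorem 2, an index $i$ of generation $m$ satisfies $i\le K_{m-\lceil\sqrt m\rceil}$ and $\alpha_i^2\le2(\log N_m)/N_m$. Hence
$$i^{2s+1}\alpha_i^2=O\big(m^{2s+2}q^{-\sqrt m}\big)=O(1).$$
The prior is therefore carried by $\mathcal H_s$, which gives the lower bound. □
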